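# Line Search Multigrid Can Drift Triply Exponentially Far from the Solutions of a Convex Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the iterates of the line search multigrid method of Wen and Goldfarb can travel on a smooth convex problem with $n$ unknowns. Fix an Armijo parameter below $1/2$, a switching parameter below $1$, a number of smoothing steps and a coarsening ratio, and take any prolongation with singular values in a fixed interval $[1,\varpi]$. For large $n$ we construct a convex $C^\infty$ objective, with a gradient Lipschitz constant independent of $n$, on which the two-grid method accepts every unit step and yet multiplies its distance to the solution set by $\exp\exp\exp(cn)$. The constant in any $O(1/k)$ estimate based on the initial distance must be equally large. For steepest descent alone, both quantities are independent of $n$. If the direct directions are gradient related and the coarse step sizes are bounded, we prove an upper bound $\exp\exp\exp(O(n\log n))$ for any fixed number of levels. Without the step size bound, the iterates can fail to converge when $n=3$.

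## 1. Introduction

Discretizing a convex variational problem on a hierarchy of grids produces problems

$$\min_{x\in\mathbb R^{n_h}} f_h(x),\qquad h=0,\dots,N, \tag{1.1}$$

of which only the finest has to be solved. Nash's MG/OPT [11] uses the coarser problems to generate search directions. Gratton, Sartenaer and Toint [7] let a test on the restricted gradient decide when to do so. Wen and Goldfarb [15] combined this test with an Armijo–Wolfe line search and showed that smoothing steps are then unnecessary for convergence.

For objectives that are only convex, they assume bounded level sets and bounded step sizes, and conclude that every accumulation point is a minimizer [15, Corollary 4.19]. For a related method on strongly convex problems, Ho, Kočvara and Parpas [9] give an $O(1/k)$ rate in terms of the radius of the initial level set. Neither result controls the iterates by the initial distance $D$ to the solution set.

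On a single level such control is classical [4]. Let $f$ be convex with an $L$-Lipschitz gradient, and let $x^*$ be the minimizer nearest to $x_0$. A steepest descent step of size at most $\bar\alpha$ that satisfies the Armijo condition with parameter $\rho_1$ increases $\|x_k-x^*\|^2$ by at most $\bar\alpha/\rho_1$ times the decrease in $f$. Hence

$$\|x_k-x^*\|^2\le\Big(1+\frac{\bar\alpha L}{2\rho_1}\Big)D^2 \tag{1.2}$$

on every grid. With backtracking, this also gives an $O(D^2/k)$ rate whose constant is independent of the grid.

Path lengths have been studied through self-contracted curves, for which there are dimension-dependent upper bounds [10, 5, 13]. These apply to gradient descent with short steps [2, 8]. Examples of length about $\sqrt n\,D$ appear in [8], and in [12] for a proximal method. Bolte and Pauwels [3] constructed smooth convex functions on which exact line search and block minimization fail to converge.

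In this paper we show that the multigrid analogue of (1.2) has a triply exponential constant. Our main result, Theorem 3.8, is the lower bound stated in the abstract. It uses two levels, an exactly solved quadratic coarse model and steepest descent on the fine level. It satisfies the assumptions of [15, section 4.2], and no fixed number of smoothing steps removes it. The mechanism is the switching test, which makes the method alternate between two metrics. We show that this alternation can imitate motion in directions unrelated to the gradient.

To show that the lower bound is essentially sharp, we prove an upper bound with the same three exponentials (Theorem 4.4). Proposition 4.5 shows that its hypothesis on the step sizes cannot be dropped.

Several tools have precedents. Prescribing nested convex sets and then fitting a function to them follows [3], and Lemma 3.6 is a smooth version of the interpolation theorem of [14]. Thin helices were used to build long curves in [6]. The upper bound starts from the strong descent condition of [1], and borrows averaging over directions from [10] and induction on the dimension from [13].

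Section 2 recalls the method. Section 3 proves the lower bound. Section 4 contains the upper bound and the nonconvergent example, and section 5 discusses the scope of the results.

We write $f=f_N$ and $n=n_N$, and denote the iterates on level $N$ by $x_k$. The set of minimizers of $f$ is $X^*$, the minimum value is $f^*$, and $D=\operatorname{dist}(x_0,X^*)$. All norms are Euclidean.

## 2. The Line Search Multigrid Method

Let $P_h\in\mathbb R^{n_h\times n_{h-1}}$ be the prolongations. The restrictions are their transposes, and $\psi_N=f_N$. The parameters are $\kappa\in(0,1)$, $0<\rho_1<\rho_2<1$, an integer $K\ge1$ and tolerances $\epsilon_h\ge0$.

**Algorithm 1** ([15, Algorithm 3]). *Minimization of $\psi_h$.* At the current point $x$, with $g=\nabla\psi_h(x)$, repeat the following steps.

1. Return $x$ if $\|g\|\le\epsilon_h$, or if $h<N$ and $K$ iterations have been made.
2. If $h>0$ and
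$$\|P_h^\top g\|\ge\kappa\|g\|,\qquad \|P_h^\top g\|\ge\epsilon_h, \tag{2.1}$$
take a *recursive* direction: starting from $z_0=P_h^\top x$, apply the algorithm to
$$\psi_{h-1}(z)=f_{h-1}(z)-(\nabla f_{h-1}(z_0)-P_h^\top g)^\top z,$$
obtain $z_*$, and set $d=P_h(z_*-z_0)$. Otherwise compute a *direct* direction $d$ on level $h$.
3. Replace $x$ by $x+\alpha d$, where $\alpha>0$ satisfies
$$\psi_h(x+\alpha d)\le\psi_h(x)+\rho_1\alpha g^\top d,\qquad \nabla\psi_h(x+\alpha d)^\top d\ge\rho_2\,g^\top d. \tag{2.2}$$

A recursive call is understood to make at least one iteration. In the variant with $s$ *smoothing steps*, each recursive step is followed by $s$ direct steps regardless of (2.1). The case $s=0$ is the method analyzed in [15].

**Assumption 2.1.** *Every $f_h$ is convex with an $L$-Lipschitz gradient, $\|P_h\|\le\varpi$, and $X^*\neq\emptyset$.*

**Condition 2.2.** *Direct directions satisfy $\|d\|\le\beta\|g\|$ and $-g^\top d\ge\eta\|g\|^2$ for fixed $\beta,\eta>0$.*

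**Assumption 2.3.** *The step sizes on the levels $h<N$ are at most $\bar\alpha$.*

These correspond to Assumption 4.13, Condition 4.5 and Assumption 4.14 of [15]. We do not require bounded level sets.

## 3. A Lower Bound for Two Grids

Throughout this section $N=1$, $\rho_1<1/2$, and $P=P_1$ has its singular values in $[1,\varpi]$. Let $\Pi$ be the orthogonal projection onto $V=\operatorname{range}P$, and put

$$\xi=(1-2\rho_1)/3 .$$

We take $f_0(z)=\frac12\|Pz\|^2$, Newton directions on level $0$, and steepest descent directions on level $1$. One unit Newton step satisfies (2.2) and solves the coarse problem. The recursive direction is therefore $-\Pi g$, and the direct direction is $-g$.

We first construct a curve that escapes from the origin. We then imitate it by a polygon whose edges the method can follow, and finally fit an objective function to the polygon.

### 3.1. Escaping Curves

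**Definition 3.1.** *A $\theta$-curve in $\mathbb R^d$ consists of a $1$-Lipschitz map $p:[0,T]\to\mathbb R^d$, vectors $\nu(t)$ of norm at most $1$, and a number $r>0$ such that, for $t\le t'$,*

$$\langle\nu(t),p(t')-p(t)\rangle\le-\theta\min\{t'-t,r\},\qquad \langle\nu(t),p(t)\rangle\ge\theta r. \tag{3.1}$$

*Its gain is $\|p(T)\|/\|p(0)\|$.*

Thus the origin and the rest of the curve lie in the half-space with outer normal $\nu(t)$ at $p(t)$. A large gain is easy to achieve when $\theta$ is small. The next lemma uses two more dimensions to replace $\theta$ by a multiple of its square root. We identify $\mathbb R^2$ with $\mathbb C$.

**Lemma 3.2.** *Given a $\theta$-curve in $\mathbb R^d$ with $\theta\le1/16$, there are $(\sqrt\theta/4)$-curves in $\mathbb R^{d+2}$ whose gains are arbitrarily close to its gain.*

*Proof.* Let $\omega=\sqrt\theta$ and $0<\varrho\le r$. Define

$$\tilde p(t)=\tfrac1{\sqrt2}\big(p(t),\varrho e^{\mathrm it/\varrho}\big),\qquad \tilde\nu(t)=\tfrac1{\sqrt2}\big(\nu(t),e^{\mathrm i(t/\varrho-\omega)}\big),\qquad \tilde r=\varrho\omega .$$

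Then $\tilde p$ is $1$-Lipschitz and $\|\tilde\nu\|\le1$. With $a=t'-t$,

$$2\langle\tilde\nu(t),\tilde p(t')-\tilde p(t)\rangle\le-\theta\min\{a,r\}+\varrho\,[\cos(a/\varrho+\omega)-\cos\omega].$$

For $a\le\varrho$ the right side is at most $-a\sin\omega\le-a\omega/2$, because $1+\omega<\pi/2$. For $a\ge\varrho$ it is at most $-\theta\varrho+\varrho\omega^2/2=-\tilde r\omega/2$. Also

$$2\langle\tilde\nu,\tilde p\rangle\ge\theta r\ge\omega\tilde r .$$

Hence (3.1) holds with $\omega/4$ and $\tilde r$. As $\varrho\to0$, the gain tends to that of $p$. ∎

**Lemma 3.3.** *For every integer $m\ge0$ there is a $(1/32)$-curve in $\mathbb R^{2m+2}$ with gain at least $E_m:=\exp(2^{2^m})$.*

*Proof.* Let $\theta=2^{-2^m}/16$, $T=e^{1/(4\theta)}-1$ and $r=1$. Put $\phi(t)=4\theta\ln(1+t)\in[0,1]$ and

$$p(t)=\tfrac12\big((1+t)e^{\mathrm i\phi(t)}-\mathrm i\big),\qquad \nu(t)=-\mathrm ie^{\mathrm i\phi(t)} .$$

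Then $\|p'\|\le1$ and $\langle\nu,p\rangle=\frac12\cos\phi\ge\theta$. Since $\phi(t')-\phi(t)\ge4\theta(t'-t)/(1+t')$,

$$\langle\nu(t),p(t')-p(t)\rangle=-\tfrac12(1+t')\sin(\phi(t')-\phi(t))\le-\theta(t'-t).$$

So $p$ is a $\theta$-curve. Its gain is at least $(E_m^4-1)/\sqrt2>E_m$. After $j$ applications of Lemma 3.2 the parameter is $2^{-2^{m-j}}/16$, and we take $j=m$. ∎

### 3.2. Imitating a Curve with Two Metrics

**Definition 3.4.** *A chain consists of points $y_0,\dots,y_M$, unit vectors $q_k$ and numbers $\tau_k>0$ with $y_k=y_{k-1}-\tau_kH_kq_k$ and*

$$\langle q_k,y-y_k\rangle\le0\qquad\text{for } y\in\{0,y_{k+1},\dots,y_M\}. \tag{3.2}$$

*Each edge is of one of two types:*

- *fine: $H_k=I$ and $\|\Pi q_k\|<\kappa/\varpi$;*
- *coarse: $H_k=sI+\Pi$ and $\|\Pi q_k\|^2\ge\max\{\kappa^2,1-\xi\}$.*

**Lemma 3.5.** *There is an integer $J$, depending only on $\kappa,\varpi,\rho_1,s$, with the following property. For every $m\ge0$ there is a chain that uses $2m+2+J$ dimensions of $V$ and $2m+3+J$ dimensions of $V^\perp$, whose first and last edges are fine, and for which*

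$$\|y_M\|\ge\tau_M\ge\frac{\kappa}{2\varpi}E_m\|y_0\| .$$

*Proof.* Take the curve of Lemma 3.3, with $\theta=1/32$ and $d=2m+2$. We use unnormalized vectors $q_k$, since normalizing them only rescales $\tau_k$.

1\. *Following the curve.* Choose orthonormal coordinates $u\in\mathbb R^d$ in $V$ and $v\in\mathbb R^d$ in $V^\perp$. A bar denotes the $(u,v)$-part of a vector. Let $\delta=T/M'$ for a large integer $M'$, and put

$$p_i=p(i\delta),\qquad \nu_i=\nu(i\delta),\qquad e_i=(p_{i+1}-p_i)/\delta .$$

Start at $y_0=(p_0,p_0)$. For $0\le i<M'$, edge $2i+1$ is fine and edge $2i+2$ is coarse. Both have $\tau_k=\delta$ and $\bar q_k=(w_k,\nu_i-w_k)$, where

$$w_{2i+1}=(2s+1)e_i+(s+1)^2\nu_i,\qquad w_{2i+2}=-2e_i-(s+1)\nu_i .$$

Substitution gives

$$w_{2i+1}+(s+1)w_{2i+2}=-e_i,\qquad (\nu_i-w_{2i+1})+s(\nu_i-w_{2i+2})=-e_i .$$

Hence $\bar y_{2i}=(p_i,p_i)$ for all $i$.

The norms $\|\bar q_k\|$ and $\|H_k\bar q_k\|$ are bounded by a constant $b$ depending only on $s$. If edge $k$ belongs to pair $i$, then $\bar y_k$ is within $2b\delta$ of $(p_i,p_i)$. Moreover $\langle\bar q_k,(p,p)\rangle=\langle\nu_i,p\rangle$ for every $p\in\mathbb R^d$. If edge $l>k$ belongs to pair $i'$, then (3.1) yields

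$$\langle\bar q_k,\bar y_l-\bar y_k\rangle\le-\theta\min\{(i'-i)\delta,r\}+4b^2\delta,\qquad \langle\bar q_k,\bar y_k\rangle\ge\theta r-2b^2\delta. \tag{3.3}$$

2\. *A periodic correction.* The error $4b^2\delta$ prevents (3.2) for nearby edges. We absorb it in further coordinates.

Let $J\ge4$ be even. Choose new orthonormal vectors $c_1,\dots,c_J\in V$ and $c'_1,\dots,c'_J\in V^\perp$, and extend them by $c_{k+J}=-c_k$ and $c'_{k+J}=-c'_k$. Set $q_k=\bar q_k-z_k$, where

$$z_k=A(c_k+c_{k+1})+Bc_k'\quad(k\text{ odd}),\qquad z_k=A(c_k+c_{k+1})\quad(k\text{ even}).$$

First choose $A\ge2b$ with $2A^2/(2A^2+b^2)\ge\max\{\kappa^2,1-\xi\}$. Then choose $B$ with $b^2+2A^2<(\kappa/\varpi)^2B^2$. After normalization, the odd edges are fine and the even edges are coarse.

We have $H_jz_j=\mu_jz_j$, with $\mu_j=1$ for odd $j$ and $\mu_j=s+1$ for even $j$. Therefore

$$\langle q_k,y_l-y_k\rangle=\langle\bar q_k,\bar y_l-\bar y_k\rangle-\delta\sum_{j=k+1}^l\mu_j\langle z_k,z_j\rangle. \tag{3.4}$$

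The summand changes sign when $j$ increases by $J$. It vanishes unless $j\equiv k-1,k,k+1 \pmod J$. So any sum of consecutive terms has absolute value at most

$$Z=(s+1)(4A^2+B^2),$$

which does not depend on $J$. Fix $J$ with $\theta(J/2-1)\ge4b^2+Z$, and then $M'$ with $J\delta\le r$.

If $1\le l-k\le J-2$, the sum in (3.4) equals $\mu_{k+1}A^2\ge4b^2$. Then (3.4) is nonpositive by (3.3). If $l-k\ge J-1$, then $i'-i\ge J/2-1$, and (3.4) is at most

$$\delta\,[-\theta(J/2-1)+4b^2+Z]\le0 .$$

Finally, $\langle q_k,y_k\rangle\ge\theta r-(2b^2+Z)\delta\ge0$. This proves (3.2) for the first $2M'$ edges. Their endpoint $y=y_{2M'}$ satisfies $\|y\|\ge E_m\|y_0\|$.

3\. *The last edge.* Let $M=2M'+1$. Take one more unit vector $c\in V^\perp$, orthogonal to everything so far, and put $q=y/\|y\|-(\varpi/\kappa)c$. Let $y_M$ be the orthogonal projection of $y$ onto $q^\perp$.

This edge is fine, because $\|\Pi q\|\le1<(\kappa/\varpi)\|q\|$. It satisfies (3.2), because $\langle q,y_M\rangle=0$. Apart from its $c$-component, $y_M$ lies on the segment $[0,y]$, so the earlier inequalities (3.2) hold at $y_M$.

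The edge has length $\tau_M=\|y\|/\|q\|$. Since $\sqrt2\le\|q\|\le2\varpi/\kappa$, the stated bounds follow. ∎

### 3.3. The Objective Function

**Lemma 3.6.** *Consider a finite family of affine functions on $\mathbb R^n$ that contains the zero function. Assign a member $\ell$ of the family to each point $x$ of a finite set, with the zero function assigned to at least one point. Suppose that*

$$\ell(x)-\ell'(x)>\frac{\|\nabla\ell-\nabla\ell'\|^2}{2L_0}\qquad\text{for every other member }\ell'. \tag{3.5}$$

*Then some convex, coercive $C^\infty$ function with an $(L_0+1)$-Lipschitz gradient coincides near each of these points with its assigned function.*

*Proof.* Let

$$F=\max_\ell\Big\{\ell+\frac{\|\nabla\ell\|^2}{2L_0}\Big\},\qquad \tilde f(x)=\min_z\Big\{F(z)+\frac{L_0}2\|x-z\|^2\Big\}.$$

The function $\tilde f$ is convex and nonnegative, and its gradient is $L_0$-Lipschitz.

Inequality (3.5) says that $\ell$ alone attains the maximum in $F$ at $z=x-\nabla\ell/L_0$. This $z$ is then the minimizer in the definition of $\tilde f(x)$, which gives $\tilde f(x)=\ell(x)$. As (3.5) is an open condition, $\tilde f=\ell$ near $x$.

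Now add $\frac12(\|x\|-R)_+^2$ with $R$ large, and convolve with an even smooth probability density of small support. Neither operation changes the function near the given points. ∎

**Lemma 3.7.** *Take a chain whose first and last edges are fine. Suppose that unit vectors $\zeta^c\in V$ and $\zeta^f\in V^\perp$ are orthogonal to all $y_k$ and $q_k$, and let the tolerances be zero. Then there is a convex, coercive $C^\infty$ function $f$ with a $(1+8/\xi)$-Lipschitz gradient such that:*

1. *$0$ and $y_M$ are minimizers of $f$;*
2. *started at $y_0$, Algorithm 1 with $s$ smoothing steps can take $\alpha=1$ at every iteration, and it then stops at $y_M$;*
3. *in this run, $\max_k\operatorname{dist}(x_k,X^*)\ge\tau_M/2$ and $\max_k k(f(x_k)-f^*)\ge\tau_M^2/8$.*

*Proof.* 1. *The intended run.* For each edge choose a large even integer $T_k$, and put $\gamma_k=\tau_k/T_k\le1$. Let $\zeta_k=\zeta^f$ on a fine edge and $\zeta_k=\zeta^c$ on a coarse edge.

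Phase $k$ starts at $y_{k-1}$. On a fine edge it consists of $T_k$ direct steps. On a coarse edge it consists of $T_k$ cycles, each made of one recursive step and $s$ direct steps. Step $j=0,1,\dots$ of the phase uses the gradient

$$g=\gamma_k\big(q_k+(-1)^j\zeta_k\big).$$

It moves by $-\Pi g$ if it is recursive and by $-g$ if it is direct.

The $\zeta_k$-coordinate alternates between $0$ and $-\gamma_k$, and the phase ends at $y_k$. Its iterates are within $2(s+1)\gamma_k$ of edge $k$. We regard $y_k$ as the first iterate of phase $k+1$.

Assign to the even and odd iterates of phase $k$, respectively, the functions

$$\ell_k^+(x)=\gamma_k\langle q_k+\zeta_k,x-y_k\rangle-\xi\gamma_k^2,\qquad \ell_k^-(x)=\gamma_k\langle q_k-\zeta_k,x-y_k\rangle-(1+\xi)\gamma_k^2 .$$

Assign the zero function to $0$ and to $y_M$.

Each step of phase $k$ lowers $\langle q_k,x\rangle$ by $\chi\gamma_k$. Here $\chi=1$ for a direct step, and $\chi=\|\Pi q_k\|^2\ge1-\xi$ for a recursive step. So at an iterate of phase $k$ the assigned function has the value

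$$\gamma_k\langle q_k,x-y_k\rangle-\xi\gamma_k^2\ge(1-2\xi)\gamma_k^2. \tag{3.6}$$

The other function of that phase is smaller by exactly $\gamma_k^2$.

2\. *Interpolation.* By (3.2), $\ell_k^\pm\le-\xi\gamma_k^2$ on all later edges, at $0$ and at $y_M$. All iterates lie in a bounded set that does not depend on the $T_k$. We may therefore choose $T_1,T_2,\dots$ in turn so large that $\gamma_{k+1}\le\rho_2\gamma_k/2$ and, for all $k<l$,

$$\ell_k^\pm\le-\tfrac34\xi\gamma_k^2\ \text{ at the iterates of phase }l,\qquad |\ell_l^\pm|\le\tfrac14\xi\gamma_k^2\ \text{ at all iterates}. \tag{3.7}$$

Let $L_0=8/\xi$, and regard the zero function as belonging to phase $M+1$. If $k$ is the earlier of the phases of $\ell$ and $\ell'$, the right side of (3.5) is at most $\xi\gamma_k^2/2$. By (3.6) and (3.7), the left side is:

- equal to $\gamma_k^2$ if $\ell'$ belongs to the same phase as $\ell$;
- at least $\frac34\xi\gamma_k^2$ if $\ell'$ belongs to an earlier phase;
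- at least $(1-\frac94\xi)\gamma_k^2$ if $\ell'$ belongs to a later phase.

Since $\xi<1/3$, inequality (3.5) holds in each case. Lemma 3.6 provides $f$. Its value and gradient vanish at $0$ and $y_M$, so these points are minimizers and $f^*=0$.

3\. *The algorithm makes this run.* In a coarse phase, $\|P^\top g\|\ge\|\Pi g\|\ge\kappa\|g\|$. In a fine phase, $\|P^\top g\|\le\varpi\gamma_k\|\Pi q_k\|<\kappa\|g\|$. So the test (2.1) and the smoothing rule select the intended directions.

Each step of phase $k$ has $-g^\top d=(1+\chi)\gamma_k^2\in[\gamma_k^2,2\gamma_k^2]$. By (3.6) and (3.7), it lowers $f$ by at least

$$(1-\tfrac94\xi)\gamma_k^2\ge2\rho_1\gamma_k^2 .$$

Within a phase, the new directional derivative is $(1-\chi)\gamma_k^2\ge0$. At the end of phase $k$ it is at least $-2\gamma_k\gamma_{k+1}\ge-\rho_2\gamma_k^2$, where $\gamma_{M+1}=0$. Thus $\alpha=1$ satisfies (2.2) at every step.

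4\. *The last phase.* At its first iterate, $f=(T_M-\xi)\gamma_M^2$ and $\|g\|=\sqrt2\gamma_M$. By convexity, the distance to $X^*$ is at least $f/\|g\|\ge\tau_M/2$.

After $T_M/2$ further steps, $f=(T_M/2-\xi)\gamma_M^2\ge T_M\gamma_M^2/4$. The iteration index is then at least $T_M/2$, which gives the second bound. ∎

We can now state the main result.

**Theorem 3.8.** *Fix $\kappa\in(0,1)$, $\varpi\ge1$, $0<\rho_1<1/2$, $\rho_1<\rho_2<1$, $K\ge1$ and $s\ge0$. There is an integer $m_*$, depending only on $\kappa,\varpi,\rho_1,s$, for which the following holds. Let $m\ge0$, and let $P\in\mathbb R^{n\times n_0}$ be any matrix with singular values in $[1,\varpi]$ and*

$$\min\{n_0,\,n-n_0\}\ge2m+m_* .$$

*Then, for any tolerances, there are a point $x_0\notin X^*$ and a convex, coercive $C^\infty$ function $f$ whose gradient has Lipschitz constant $1+24/(1-2\rho_1)$, with the following properties. The two-grid method of this section accepts the unit step at every iteration and stops at a minimizer $x_\infty$. With $E_m=\exp(2^{2^m})$,*

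$$\max_k\operatorname{dist}(x_k,X^*)\ge E_mD,\qquad \|x_\infty-x_0\|\ge E_mD,\qquad \max_k\,k\,(f(x_k)-f^*)\ge E_m^2D^2 .$$

*Proof.* Choose $m_1$ such that $(\kappa/2\varpi)E_{m+m_1}\ge3E_m$ for all $m\ge0$, and let $m_*=2m_1+J+4$. Lemma 3.5, applied with $m+m_1$, gives a chain with $\|y_M\|\ge\tau_M\ge3E_m\|y_0\|$. It leaves room for $\zeta^c$ and $\zeta^f$. Since $0\in X^*$, we have $D\le\|y_0\|$, and Lemma 3.7 proves the theorem for zero tolerances.

For other tolerances, replace $f$ by $\lambda^2f(\cdot/\lambda)$ and $x_0$ by $\lambda x_0$. This multiplies all iterates and gradients by $\lambda$, and preserves the Lipschitz constant and the three inequalities. The run is finite, so for large $\lambda$ the tolerances do not alter it. ∎

**Remark 3.9.** The nine-point prolongation of [15, section 5.3], with Dirichlet boundary conditions, has singular values in $[1,2]$ and $n_0\approx n/4$. The theorem applies to it with $m=n/8-o(n)$.

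The Hessian of $f$ vanishes at every iterate. Hence the same run results if the fine direct directions solve the regularized Newton system $(\nabla^2f+I)d=-g$ of [15, (4.24)], either exactly or by conjugate gradients.

## 4. Convergence Analysis

We now allow any number of levels and any number of smoothing steps.

### 4.1. Bounded Coarse Step Sizes

**Lemma 4.1.** *Under Assumptions 2.1 and 2.3 and Condition 2.2, there are constants $\beta_h,\eta_h>0$, independent of the dimensions, such that every step on level $h$ satisfies*

$$\|d\|\le\beta_h\|g\|,\qquad -g^\top d\ge\eta_h\|g\|^2,\qquad \alpha\ge\frac{(1-\rho_2)\eta_h}{L\beta_h^2}.$$

*Proof.* By (2.2), $(1-\rho_2)|g^\top d|\le L\alpha\|d\|^2$, so the third inequality follows from the first two. We prove those by induction on $h$. Only recursive directions need attention.

In a call to level $h-1$, the first gradient is $P_h^\top g$. Each iteration multiplies the gradient norm by at most $1+L\bar\alpha\beta_{h-1}$. Hence

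$$\|d\|\le\varpi^2K\bar\alpha\beta_{h-1}(1+L\bar\alpha\beta_{h-1})^K\|g\| .$$

Let $\alpha_0$ be the first step size in the call. Convexity, (2.2) and (2.1) give

$$-g^\top d\ge\psi_{h-1}(z_0)-\psi_{h-1}(z_*)\ge\rho_1\alpha_0\eta_{h-1}\kappa^2\|g\|^2 ,$$

and $\alpha_0$ is bounded below by the induction hypothesis. ∎

The next two lemmas are geometric. Let $C_0\supseteq\dots\supseteq C_T$ be convex subsets of $\mathbb R^n$, let $x_k\in C_k$, and put

$$\lambda(a,b)=\sum_{a\le k<b}\|x_{k+1}-x_k\| .$$

A *cut* in $[a,b]$ is a tuple $(i,j,u,\delta)$ with $a\le i<j\le b$, $\|u\|\le1$, $\delta\ge0$ and

$$\langle u,x_i-y\rangle\ge\delta\qquad\text{for all }y\in C_j .$$

We call $u$ its direction and $\delta$ its depth. A list of cuts $(i_r,j_r,u_r,\delta_r)$ is *ordered* if $j_r\le i_{r+1}$ for all $r$. Fix $Q_0\ge16n$, and define $Q_m=Q_{m-1}^{7m}$.

**Lemma 4.2.** *Let $0\le m\le n$. Suppose that the directions of a nonempty ordered list of cuts in $[a,b]$ lie within $1/Q_m$ of an $m$-dimensional affine subspace $W$. Then there is a cut in $[a,b]$, with direction in their convex hull, whose depth $\delta$ satisfies*

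$$\sum_r\delta_r\le(Q_m-1)\,\delta+(2m+2)\,\lambda(a,b)/Q_0 .$$

*Proof.* Write $\lambda=\lambda(a,b)$.

1\. Suppose that the directions lie within $\varepsilon$ of one point, and let $u$ be the last of them. Since $x_{i_{r+1}}\in C_{j_r}$,

$$\langle u,x_{i_r}-x_{i_{r+1}}\rangle\ge\delta_r-2\varepsilon\lambda(i_r,i_{r+1}).$$

Add these inequalities to the one defining the last cut. This gives a cut with direction $u$ and

$$\sum_r\delta_r\le\delta+2\varepsilon\lambda. \tag{4.1}$$

(If $\sum_r\delta_r<2\varepsilon\lambda$, the last cut itself satisfies (4.1).) This proves the case $m=0$.

2\. Let $m\ge1$ and $Q=Q_{m-1}$, and let $\pi$ be the orthogonal projection onto $W$. Split the list into consecutive groups. Close a group as soon as its projected directions do not all lie within $1/(2Q)$ of any $(m-1)$-dimensional affine subspace of $W$. The last group may remain open. Let $\lambda_G$ be the length of the path over the interval spanned by group $G$, and let $t_G$ be the end of that interval.

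The induction hypothesis applies to the open group, and to each closed group without its last member. For a closed group, keep the deeper of the resulting cut and that last member. Every group then has a cut in its interval, with starting index $i_G$, direction $u_G\in\operatorname{conv}\{u_r:r\in G\}$ and depth $\delta_G$, such that

$$\sum_{r\in G}\delta_r\le Q\delta_G+2m\lambda_G/Q_0. \tag{4.2}$$

Call a closed group *heavy* if $\delta_G>\lambda_G/Q^2$. The other closed groups contribute at most $\lambda/Q_0$ to $\sum_GQ\delta_G$.

3\. For a heavy group, let $\vartheta=1/(4Q^2)$ and

$$S_G=(1-\vartheta)u_G+\vartheta\operatorname{conv}\{u_r:r\in G\}.$$

For $y\in C_{t_G}$ and $r\in G$ we have $\langle u_r,x_{i_G}-y\rangle\ge-\lambda_G$. Since $(1-\vartheta)\delta_G-\vartheta\lambda_G\ge\delta_G/2$, the tuple $(i_G,t_G,u,\delta_G/2)$ is a cut for every $u\in S_G$.

Because $G$ is closed, we can select $m+1$ of its projected directions, each farther than $1/(2Q)$ from the affine hull of the preceding ones. Hence $\pi S_G$ has $m$-dimensional volume at least $(8Q^3)^{-m}/m!$.

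All the sets $\pi S_G$ lie in one unit ball of $W$, whose volume is at most $2^m$. Each occupies at least the fraction $(16mQ^3)^{-m}\ge Q^{-4m}$ of that ball. By averaging, some $w\in W$ satisfies

$$\sum_{G\text{ heavy},\ w\in\pi S_G}\delta_G\ \ge\ Q^{-4m}\sum_{G\text{ heavy}}\delta_G .$$

For each group on the left, pick $u\in S_G$ with $\pi u=w$. These directions lie within $1/Q_m$ of $w$. So (4.1) gives a cut of depth $\delta^\circ$ with

$$Q\sum_{G\text{ heavy}}\delta_G\le2Q^{4m+1}(\delta^\circ+2\lambda/Q_m)\le2Q^{4m+1}\delta^\circ+\lambda/Q_0 .$$

Now sum (4.2) over all groups, and take the deeper of this cut and the cut of the open group. If neither exists, take any cut of the list. The claim follows from $Q+2Q^{4m+1}\le Q_m-1$. ∎

For $0<\sigma\le1$, define

$$\Theta=\frac2\sigma\Big(\frac{16n}\sigma\Big)^{7^nn!},\qquad \Gamma(n,\sigma)=\Big(\frac{8\Theta}\sigma\Big)^{(9\Theta)^n+1}.$$

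For fixed $\sigma$ we have $\log\log\log\Gamma=O(n\log n)$.

**Lemma 4.3.** *If every $[k,k+1]$ contains a cut of depth $\sigma\|x_{k+1}-x_k\|$, then $\lambda(0,T)\le\Gamma(n,\sigma)\operatorname{dist}(x_0,C_T)$.*

*Proof.* Apply Lemma 4.2 with $m=n$ and $Q_0=16n/\sigma$. It gives $\sigma\lambda\le Q_n\delta+\sigma\lambda/4$. So every interval $[a,b]$ with $a<b$ contains a cut of depth at least $\lambda(a,b)/\Theta$.

Fix $y\in C_T$, and put $\Lambda_k=\|x_0-y\|+\lambda(0,k)$. Then

$$\sigma\|x_{k+1}-x_k\|\le\|x_k-y\|\le\Lambda_k ,$$

so $\Lambda_{k+1}\le2\Lambda_k/\sigma$. We may therefore assume $\Lambda_0>0$.

Let $t_0=0$, and let $t_r$ be the first index, if there is one, with $\Lambda_{t_r}\ge4\Theta\Lambda_{t_{r-1}}$. Then $\Lambda_{t_r}\le(8\Theta/\sigma)\Lambda_{t_{r-1}}$. The interval $[t_{r-1},t_r]$ contains a cut $(i_r,j_r,u_r,\delta_r)$ with

$$\langle u_r,x_{i_r}-y\rangle\ge\delta_r\ge\Lambda_{t_r}/(2\Theta).$$

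For $r'<r$, the point $x_{i_r}$ lies in $C_{j_{r'}}$, and hence

$$\langle u_{r'},x_{i_r}-y\rangle\le\langle u_{r'},x_{i_{r'}}-y\rangle\le\Lambda_{t_{r'}}\le\Lambda_{t_r}/(4\Theta).$$

Since $\|x_{i_r}-y\|\le\Lambda_{t_r}$, we obtain $\|u_r-u_{r'}\|\ge1/(4\Theta)$. The unit ball contains at most $(9\Theta)^n$ points with this separation. Therefore $\Lambda_T\le\Gamma\Lambda_0$, and we take the infimum over $y$. ∎

**Theorem 4.4.** *Let Assumptions 2.1 and 2.3 and Condition 2.2 hold. Put $\sigma=\rho_1\eta_N/\beta_N$, $c=(1-\rho_2)\sigma^2/(\rho_1L)$ and $\Gamma=\Gamma(n,\sigma)$. Then*

$$\sum_k\|x_{k+1}-x_k\|\le\Gamma D,\qquad f(x_k)-f^*\le\frac{(1+\Gamma)^2D^2}{ck}\quad(k\ge1).$$

*If the run is infinite, it converges to a minimizer.*

*Proof.* Let $g_k=\nabla f(x_k)$, $\Delta_k=f(x_k)-f^*$ and $C_k=\{y:f(y)\le f(x_k)\}$. Lemma 4.1 and (2.2) give

$$\Delta_k-\Delta_{k+1}\ge\max\big\{\sigma\|g_k\|\,\|x_{k+1}-x_k\|,\ c\|g_k\|^2\big\}.$$

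By convexity, $\langle g_k,x_k-y\rangle\ge\Delta_k-\Delta_{k+1}$ for $y\in C_{k+1}$. So Lemma 4.3 applies with the directions $g_k/\|g_k\|$. Since $X^*\subseteq C_T$ for every $T$, the length bound follows.

An infinite run therefore converges. Its gradients tend to zero, so its limit is a minimizer.

Finally, $\Delta_k\le(1+\Gamma)D\|g_k\|$. As long as $\Delta_{k+1}>0$, this yields

$$\frac1{\Delta_{k+1}}-\frac1{\Delta_k}\ge\frac{c}{(1+\Gamma)^2D^2},$$

and summation proves the rate. ∎

### 4.2. Relaxing the Bound on the Step Sizes

On a single level Assumption 2.3 is void, so Theorem 4.4 covers steps of any size. With two levels the assumption is needed, even if the coarse problem and the fine line search are solved exactly.

**Proposition 4.5.** *Let $\rho_1<1/2$, $K\ge2$ and $s=0$, and let the tolerances be zero. There is a two-grid problem with $n=3$ and coercive $C^2$ objectives satisfying Assumption 2.1, on which a run with steepest descent direct directions has two accumulation points.*

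*Proof.* Define $\varphi$ by $\varphi''(v)=\min\{1,(|v|-1)_+\}$ and $\varphi(0)=\varphi'(0)=0$. Choose $\Omega>2$ with $q:=(\Omega-1)/(\Omega+1)>2\rho_1$. Let $P(u,v)=(u,v,0)$ and

$$f_1(u,v,w)=\tfrac12(u^2+w^2)+\varphi(v),\qquad f_0(u,v)=\tfrac12u^2+\varphi(v/\Omega).$$

Consider an iterate $(u,v,0)$ with $u>0$ small, $|v|>1$ and

$$t:=|\varphi'(v)|\le\frac{u^2}{2\rho_1(\Omega+1)}. \tag{4.3}$$

By symmetry we take $v>1$. All $o(1)$ terms below are uniform as $u\to0$; in particular $v=1+o(1)$.

The test (2.1) holds, and the coarse model is $\frac12u'^2+\varphi(v'/\Omega)+tv'$. A unit steepest descent step leads to $(0,v-t)$. It lowers the model by $u^2/2+t^2$, and the new directional derivative is $-t^2$. So (2.2) holds for small $u$.

A second step leads to the minimizer $(0,v_*)$, where $v_*=-\Omega-o(1)$. It achieves the fraction $1-o(1)$ of the linearly predicted decrease, so (2.2) holds again. The recursive direction is

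$$d=(-u,-a,0),\qquad a=v-v_*=\Omega+1+o(1).$$

The derivative of $f_1$ along $d$ is $-u^2(1-\alpha)-a\varphi'(v-\alpha a)$. At its zero, the new iterate $(u_+,v_+,0)$ has $v_+<-1$ and $|\varphi'(v_+)|=u^2(1-\alpha)/a$. Hence

$$v_+=-1-o(1),\qquad u_+=(q+o(1))u,\qquad |\varphi'(v_+)|=\frac{(1+o(1))\,u_+^2}{q(\Omega+1)} .$$

So (4.3) holds again. The decrease in $f_1$ is at least $\frac12(1-q)(1+q+o(1))u^2$, whereas (4.3) gives

$$-\rho_1\alpha g^\top d\le\tfrac12(1-q)(1+2\rho_1+o(1))u^2 .$$

Since $q>2\rho_1$, this step also satisfies (2.2). For a small initial $u$ the argument repeats forever, and the iterates accumulate at both $(0,1,0)$ and $(0,-1,0)$. ∎

## 5. Discussion

Under the hypotheses of Theorem 4.4, the statement on accumulation points in [15] improves to convergence of the whole sequence, with an $O(D^2/k)$ rate. Theorem 3.8 shows how little more is possible. For a fixed coarsening ratio and fixed parameters as in that theorem, let $\Gamma_n$ be the worst-case value of $\sup_k\operatorname{dist}(x_k,X^*)/D$. Then, for large $n$,

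$$c_1n\le\log\log\log\Gamma_n\le c_2\,n\log n .$$

The same bounds hold for the best constant in the rate. We do not know whether the factor $\log n$ is necessary.

The lower bound concerns the whole class of smooth convex functions. Its objective is not a discretized differential operator, the offset $m_*$ is large for small $\kappa$, and the drift takes place at very small values of $f-f^*$. It shows that a mesh-independent estimate in terms of $D$ requires structure beyond convexity and smoothness.

The construction also needs the switching test and a coarse space of growing dimension. It leaves open the worst case for cycles that always recurse and for coarse spaces of fixed dimension.
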